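# Filtered likelihood processes and early exercise: the optimal rate in the local asymptotic Wiener theorem

Claude

*Autonomous unpublished manuscript*

**Summary.** Janssen and Tietje (2013) proved that the filtered likelihood process of a survival model with a bounded tangent converges weakly to an Itô type price process. We show that the prices of path dependent European, Bermudan, American and game options converge at the rate $n^{-1/2}\log n$, uniformly over Lipschitz payoffs. Continuous exercise requires some continuity in time. The result covers one asset built from independent experiments with bounded tangents and arbitrary filtrations. In the survival model the uniform rate is exact for every non-zero bounded tangent. For the Cox–Ross–Rubinstein model it improves Kifer's bound $n^{-1/4}(\log n)^{3/4}$. For several assets with bounded i.i.d. returns we obtain $n^{-1/2}(\log n)^2$.

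*Key words and phrases:* filtered likelihood process, local asymptotic Wiener property, hazard rate, optimal stopping, game option, sequential test.

## 1 Introduction

A positive discounted price process starting at one is a filtered likelihood process under a martingale measure. Janssen and Tietje (2013) used this correspondence to link volatilities with hazard rates. Let $x_1,\dots,x_n$ be independent uniform life times on $[0,1]$, and let $\mathcal F_t$ record the failures up to time $t$. For a bounded tangent $g$ with $\int_0^1 g=0$ put
$$
\gamma(x)=g(x)-\frac1{1-x}\int_x^1g(u)\,du,\qquad
M(t,x)=\gamma(x)1_{\{x\le t\}}-\int_0^{x\wedge t}\frac{\gamma(u)}{1-u}\,du. \tag{1.1}
$$
Then $M(t,x_i)=E(g(x_i)\mid\mathcal F_t)$, and this variable has variance $\int_0^t\gamma^2$. Their Theorem 3.7 establishes the local asymptotic Wiener (LAW) property and the weak convergence
$$
X_{n,t}=\prod_{i=1}^n\Big(1+\frac{M(t,x_i)}{\sqrt n}\Big)\ \longrightarrow\ \exp\Big(\int_0^t\gamma\,dB-\frac12\int_0^t\gamma^2du\Big)\quad\text{in }D[0,1]. \tag{1.2}
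$$

General limit theorems of this type can be found in Jacod and Shiryaev (1987), Chapter X. Coquet, Mémin and Vostrikova (1994) studied rates of convergence, and Su and Wang (2017) treated infinitely many alternatives at a fixed time. These results concern the distribution of the likelihood process. American options and sequential tests also depend on the filtration.

This dependence causes difficulties even for random walks. The coupling of Komlós, Major and Tusnády (1975, 1976) has the optimal error $n^{-1/2}\log n$, but it looks into the future and does not transfer stopping times. The Skorokhod embedding does transfer them, see Lamberton and Rogers (2000), but its path error is about $n^{-1/4}$. The best bound known to us for general path dependent Lipschitz payoffs is $n^{-1/4}(\log n)^{3/4}$, obtained by Kifer (2006) for the binomial model. Bartl et al. (2025) approach such questions through adapted Wasserstein distances. Faster rates are known for special payoffs such as the American put, see Lamberton (2020).

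We prove that the rate $n^{-1/2}\log n$ holds with early exercise. Section 2 states this result for general product experiments. Section 3 returns to (1.2) and shows that the rate is exact. Section 4 explains the method: the observed path is accompanied by a Gaussian path whose past may be revised, and only the revisions pending at the exercise time affect the price. Section 5 treats several assets. The revisions needed for the main theorem are constructed in the appendix.

## 2 Option prices, early exercise and sequential tests

Consider $n$ filtered probability spaces with time interval $[0,1]$. Let $Q$ be the product measure and $(\mathcal F_t)$ the product filtration. Suppose that the $i$-th space carries a càdlàg martingale $M_i$ and that
$$
M_i(0)=0,\qquad |M_i|\le K\le\tfrac12,\qquad v(t):=\sum_{i=1}^nEM_i(t)^2\le V. \tag{2.1}
$$
The price process $X_t=\prod_i(1+M_i(t))$ is the likelihood process of a product alternative $Q_1$ with respect to $Q$. We compare $Y=\log X$ with the Gaussian model
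$$
Y^0_t=B(v(t))-v(t)/2,\qquad \mathcal F^0_t=\sigma(B(s):s\le v(t)),
$$
where $B$ is a standard Brownian motion. Write $\|y\|_t=\sup_{s\le t}|y(s)|$ and $\|y\|=\|y\|_1$.

**Definition 2.1.** A family $F=(F_t)$ of measurable functions on $D[0,1]$ is an *admissible payoff* if $\sup_t|F_t(0)|<\infty$ and
$$
|F_t(y)-F_t(y')|\le e^{\|y\|_t+\|y'\|_t}\,\|y-y'\|_t\qquad\text{for all }t,y,y'. \tag{2.2}
$$
An *option* is a pair $F\le G$ of admissible payoffs, where $G\equiv\infty$ is also allowed.

Condition (2.2) holds for non-anticipating payoffs that are 1-Lipschitz in the price path $e^y$ or in its logarithm $y$.

Let $\mathbb T\subset[0,1]$ be the set of exercise dates. The holder chooses a $\mathbb T$-valued stopping time $\tau$, the writer chooses a $\mathbb T$-valued stopping time $\sigma$, and the payment is
$$
H(\sigma,\tau)=F_\tau(Y)1_{\{\tau\le\sigma\}}+G_\sigma(Y)1_{\{\sigma<\tau\}}.
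$$
This is the game option of Kifer (2000). The case $G\equiv\infty$ gives European, Bermudan and American options. The upper and lower $Q$-prices are $\inf_\sigma\sup_\tau EH$ and $\sup_\tau\inf_\sigma EH$. They agree if $G\equiv\infty$ or if $\mathbb T$ is finite, and we then write $p_{\mathbb T}(Y)$. For finite $\mathbb T$ the price is computed by backward induction, so it does not change when independent randomness is added to the filtration. We do not assume that $Q$ is the only martingale measure.

**Theorem 2.2.** *Assume (2.1). There is a constant $C_V$, depending on $V$ only, with the following properties.*

*(a) For every option and every finite set $\mathbb T$,*
$$
|p_{\mathbb T}(Y)-p_{\mathbb T}(Y^0)|\le C_V\,K\log(1/K). \tag{2.3}
$$

*(b) The bound holds for $\mathbb T=[0,1]$ if $G\equiv\infty$ and $t\mapsto F_t(y)$ is right continuous for each $y$.*

*(c) The bound holds for the upper and for the lower prices with $\mathbb T=[0,1]$ if $v$ is continuous and both payoffs satisfy*
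$$
|F_t(y(\cdot\wedge s))-F_s(y)|\le e^{2\|y\|_s}\,\omega(t-s),\qquad s\le t, \tag{2.4}
$$
*for some function $\omega$ with $\omega(0+)=0$.*

We prove the theorem in the appendix. Part (a) needs no regularity in time, and its constant depends neither on the filtrations nor on the number of dates.

**Remark 2.3 (Continuous exercise).** Let $\mathbb T\ni0,1$ be finite and let $t^+$ be the first date in $\mathbb T$ with $t^+\ge t$. Put
$$
\Omega=\sup_t\big(|F_t(Y)-F_{t^+}(Y)|+|G_t(Y)-G_{t^+}(Y)|\big),
$$
omitting the second term if $G\equiv\infty$. If $\sigma$ is $\mathbb T$-valued, then $H(\sigma,\tau)\le H(\sigma,\tau^+)+\Omega$. If $\tau$ is $\mathbb T$-valued, then $H(\sigma,\tau)\ge H(\sigma^+,\tau)-\Omega$, where $G_\sigma\ge F_\sigma$ is used on $\{\sigma<\tau=\sigma^+\}$. Hence both prices for continuous exercise are within $E\Omega$ of $p_{\mathbb T}(Y)$.

**Corollary 2.4 (Sequential tests).** *Consider the filtered experiment $\{Q,Q_1\}$ with finitely many stopping dates, finitely many decisions $a$, and losses $\ell_0(t,a),\ell_1(t,a)\in[0,1]$. For every prior $(1-\pi,\pi)$, the minimal Bayes risk is within $C_VK\log(1/K)$ of that in the Gaussian experiment.*

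**Proof.** The minimal risk is $-p_{\mathbb T}(Y)$ for $G\equiv\infty$ and the admissible payoff
$$
F_t(y)=-\min_a\big[(1-\pi)\ell_0(t,a)+\pi e^{y(t)}\ell_1(t,a)\big].\qquad\square
$$

**Corollary 2.5 (Binomial model).** *Consider the Cox–Ross–Rubinstein model with discounted returns $e^{\pm\nu/\sqrt n}$ and exercise dates $k/n$. For options satisfying (2.4) with $\omega(s)=\sqrt s$, its prices are within $C_\nu n^{-1/2}\log n$ of the upper and lower Black–Scholes prices with volatility $\nu$ and continuous exercise, for all $n\ge n_0(\nu)$.*

**Proof.** Take $M_i(t)=(e^{\nu\xi_i/\sqrt n}-1)1_{\{t\ge i/n\}}$, where $\xi_i=\pm1$ has its risk neutral distribution. Then $K$ is of order $n^{-1/2}$ and $v(t)=\nu_n^2\lfloor nt\rfloor/n$ with $\nu_n=\nu+O(1/n)$. Thus $Y^0_t=\nu_nW_{\lfloor nt\rfloor/n}-v(t)/2$ for a Brownian motion $W$.

Replace $Y^0$ by $\nu W_t-\nu^2t/2$ and then apply Remark 2.3. By (2.2), (2.4) and the Brownian modulus of continuity, each of these steps costs $O(\sqrt{\log n/n})$. $\square$

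## 3 The exact rate in hazard based models

The model (1.2) satisfies (2.1) with $K=\|g\|_\infty/\sqrt n$ and $v(t)=\int_0^t\gamma^2$ as soon as $n\ge4\|g\|_\infty^2$. Put $Y_n=\log X_n$. The case $\mathbb T=\{1\}$ of Theorem 2.2 already implies (1.2), and together with the expansion (A.2) it gives the LAW property. Theorem 2.2 also applies when the individuals carry censoring or covariate histories, as long as they are independent and the tangent is bounded.

**Theorem 3.1.** *Let $g$ be a bounded tangent which is not almost everywhere zero. Let $\delta_n$ be the supremum of $|p_{\mathbb T}(Y_n)-p_{\mathbb T}(Y^0)|$ over all options and all finite $\mathbb T$. There are $c_g,C_g>0$ such that for all large $n$*
$$
c_g\frac{\log n}{\sqrt n}\le\delta_n\le C_g\frac{\log n}{\sqrt n}.
$$
*The lower bound is attained by European options, depending on $n$, which are 1-Lipschitz in the price path.*

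**Proof.** Only the lower bound remains. We use short clusters of observations, following the idea of Erdős and Rényi (1970).

Put $\beta=\|g\|_\infty$, so that $|\gamma|\le2\beta$. Since $\int\gamma^2=\int g^2>0$, we can choose a sign and $\delta>0$ such that $A=\{x\le1-\delta:\pm\gamma(x)\ge\delta\}$ has measure at least $\delta$. For small $a>0$ divide $[0,1]$ into $N=\lceil n/(a\log n)\rceil$ equal intervals. At least $\delta N/2$ of these intervals $I$ satisfy $|I\cap A|\ge\delta/(2N)$.

For such an $I$ let $C_I$ be the event that $I$ contains exactly $r=\lfloor a^{1/3}\log n\rfloor$ observations, all of them in $A$. If $a$ is small and $n$ is large, then
$$
Q(C_I)\ge\Big(\frac{\delta n}{2Nr}\Big)^r\Big(1-\frac1N\Big)^n\ge n^{-1/2}.
$$
For $I\ne I'$ the multinomial formula gives $Q(C_I\cap C_{I'})\le(1-1/N)^{-2r}Q(C_I)Q(C_{I'})$. By Chebyshev's inequality some $C_I$ occurs with probability tending to one. By (1.1) and (A.2), with probability tending to one some increment of $Y_n$ therefore has absolute value at least
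$$
\big(\delta a^{1/3}-4\beta a/\delta-o(1)\big)\,n^{-1/2}\log n .
$$
The $N$ increments of $Y^0$ have variance at most $4\beta^2/N$ and mean $O(1/N)$. For large $n$ the expectation of their largest absolute value is at most $3\beta\sqrt a\,n^{-1/2}\log n$.

By (A.1) there is an $L$ with $Q(\|Y_n\|>L)\le1/4$ for all large $n$. Put $\bar y=y\vee(-L)$ and
$$
F_1(y)=\tfrac12e^{-L}\max_{k\le N}\big|\bar y(k/N)-\bar y((k-1)/N)\big|.
$$
This payoff is 1-Lipschitz in $e^y$. Its two prices differ by at least
$$
\tfrac12e^{-L}\big(\tfrac12\delta a^{1/3}-2\beta a/\delta-3\beta\sqrt a-o(1)\big)\,n^{-1/2}\log n ,
$$
and the bracket has a positive limit for small $a$. $\square$

## 4 Revisions of a Gaussian path

In this section paths take values in $\mathbb R^d$, and Definition 2.1 is read accordingly. Fix

- an option and a finite set $\mathbb T$,
- a covariance matrix $\Gamma$ with trace $h$,
- a non-decreasing right continuous map $\kappa:[0,1]\to\{0,\dots,N\}$,
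- a deterministic càdlàg drift $\mu$.

For $z=(z_1,\dots,z_l)$ write
$$
\Sigma_kz=z_1+\dots+z_k,\qquad \|z\|=\max_{k\le l}|\Sigma_kz|,\qquad y^z(t)=\Sigma_{\kappa(t)\wedge l}\,z+\mu(t).
$$
Let $Y$ be a càdlàg process adapted to a filtration $(\mathcal F_t)$, with $Ee^{2\|Y\|}<\infty$.

**Definition 4.1.** A *revision scheme* for $Y$ consists of the following objects.

(i) A filtration $(\mathcal H_l)_{l\ge0}$ with $\mathcal H_{\kappa(t)}\subset\mathcal F_t\subset\mathcal H_{\kappa(t)+3}$ for $t\in\mathbb T$.

(ii) Variables $\zeta_l\sim N(0,\Gamma)$ which are $\mathcal H_l$-measurable and independent of $\mathcal H_{l-1}$.

(iii) A *record*, which is empty at step $0$. At step $l\le N$ we append $\zeta_l$ and then carry out a fixed finite list of *revisions*. A revision $R$ at step $l=l(R)$ has a deterministic start $s(R)\in\{0,\dots,l-1\}$. It replaces the current record $z^{R-}$ by an $\mathcal H_l$-measurable record $z^{R+}$ with
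$$
\mathcal L(z^{R+}\mid\mathcal H_{s(R)})=\mathcal L(z^{R-}\mid\mathcal H_{s(R)}). \tag{4.1}
$$

Call $R$ *pending at $r$* if $s(R)-3<r<l(R)$. Let $z^l$ be the record at the end of step $l$, and let $Z$ be the largest norm of all records that occur. The error of the scheme is
$$
D=\sqrt h+\max_{l\le N}|\zeta_l|+\max_{t\in\mathbb T}\big\|Y-y^{z^{\kappa(t)}}\big\|_t+\max_{0\le r\le N}\sum_{R\text{ pending at }r}\|z^{R+}-z^{R-}\|.
$$

**Lemma 4.2.** *There is a number $u_0$, depending only on $F,G,\mathbb T,\Gamma,\kappa,\mu$, such that for every $Y$ and every revision scheme for $Y$*
$$
|p_{\mathbb T}(Y)-u_0|\le C\,E\big[e^{2Z+\|Y\|}D\big].
$$
*The constant depends only on $d$ and on upper bounds for $Nh$ and $\|\mu\|$.*

**Proof.** We may assume that the right hand side is finite. Let $t_1<\dots<t_q$ be the dates and put $\kappa_0=0$, $\kappa_i=\kappa(t_i)$. For records of length $\kappa_i$ let $f_i(z)=F_{t_i}(y^z)$ and $g_i(z)=G_{t_i}(y^z)$. With independent $\xi_l\sim N(0,\Gamma)$ define deterministic functions by $u_q=f_q$ and
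$$
c_i(z)=Eu_{i+1}(z,\xi_{\kappa_i+1},\dots,\xi_{\kappa_{i+1}}),\qquad u_i=g_i\wedge(f_i\vee c_i)\quad(1\le i<q),\qquad u_0=c_0.
$$
For $\kappa_i<l\le\kappa_{i+1}$ and $z$ of length $l$ put $\phi_l(z)=Eu_{i+1}(z,\xi_{l+1},\dots,\xi_{\kappa_{i+1}})$.

Extending two records by the same $\xi$ preserves their distance and increases their norms by at most $\|\xi\|$. By backward induction, $|\phi_l(z)-\phi_l(z')|$ is at most the expected largest difference of the later payoffs along these extensions. Hence (2.2) gives
$$
|\phi_l(z)-\phi_l(z')|\le Ce^{\|z\|+\|z'\|}\|z-z'\|. \tag{4.2}
$$

Attach to a revision the variable $\rho_R=\phi_{l(R)}(z^{R+})-\phi_{l(R)}(z^{R-})$. Attach to the appending of $\zeta_l$ the start $l-1$ and the variable
$$
\phi_l(z^{l-1},\zeta_l)-E\big[\phi_l(z^{l-1},\zeta_l)\mid\mathcal H_{l-1}\big].
$$
Let $\alpha$ run over both kinds of operations up to step $\kappa_q$, with attached variables $\rho_\alpha$. By construction and (4.1), $E[\rho_\alpha\mid\mathcal H_{s(\alpha)}]=0$. For a stopping time $t_\theta$ of $(\mathcal F_t)$, telescoping and (ii) give
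$$
u_\theta(z^{\kappa_\theta})=u_0+\sum_{1\le i<\theta}(c_i-u_i)(z^{\kappa_i})+\sum_\alpha\rho_\alpha1_{\{l(\alpha)\le\kappa_\theta\}}. \tag{4.3}
$$
By (i), the event $\{\kappa_\theta>s-3\}$ belongs to $\mathcal H_s$. Thus $E[\rho_\alpha1_{\{\kappa_\theta>s(\alpha)-3\}}]=0$, and
$$
E\sum_\alpha\rho_\alpha1_{\{l(\alpha)\le\kappa_\theta\}}=-E\sum_\alpha\rho_\alpha1_{\{s(\alpha)-3<\kappa_\theta<l(\alpha)\}}. \tag{4.4}
$$
The last sum contains only the revisions pending at $\kappa_\theta$ and at most three appendings. By (4.2) its absolute value is at most $Ce^{2Z}D$.

Replacing the true payoffs by $f_i(z^{\kappa_i})$ and $g_i(z^{\kappa_i})$ changes each payment by at most $Ce^{Z+\|Y\|}D$. Let the writer stop at the first $i$ with $u_i(z^{\kappa_i})=g_i(z^{\kappa_i})$, or at $q$ if there is none. This is a stopping time by (i), and $c_i\le u_i$ before it. Whatever the holder does, the modified payment is at most $u_\theta(z^{\kappa_\theta})$, where $t_\theta$ is the end of the game. Now (4.3) and (4.4) give the upper bound for the price.

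For the lower bound let the holder stop at the first $i$ with $u_i(z^{\kappa_i})=f_i(z^{\kappa_i})$. Then $c_i\ge u_i$ before that time, and the modified payment is at least $u_\theta(z^{\kappa_\theta})$. $\square$

## 5 Beyond one asset

For independent returns, Lemma 4.2 converts a classical strong approximation into a bound for game options at the cost of one logarithm. Kifer (2007) obtained slower polynomial rates for several assets from strong approximations.

**Proposition 5.1.** *Let $\xi_k$ be bounded centered i.i.d. vectors in $\mathbb R^d$, let $W$ be a Brownian motion with the same covariance, and let $\mu$ be a deterministic càdlàg drift. Equip*
$$
Y_n(t)=n^{-1/2}\sum_{k\le nt}\xi_k+\mu(t)\qquad\text{and}\qquad W+\mu
$$
*with their natural filtrations. Uniformly over all options with exercise dates $k/n$, their prices differ by $O(n^{-1/2}\log^2n)$.*

**Proof.** By Zaitsev (1998), any $m$ of the $\xi_k$ can be coupled with i.i.d. centered Gaussian vectors of the same covariance so that the maximal distance $\Delta$ of the partial sums satisfies $Ee^{c\Delta}\le(2m)^C$. Here $c,C>0$ depend only on the law of $\xi_1$.

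For each dyadic interval $I=(s,l]\subset(0,n]$ realize this coupling as a function of $(\xi_k)_{k\in I}$ and an independent uniform variable. Let $\zeta^I$ be the Gaussian sequence divided by $\sqrt n$. Let $\mathcal H_l$ be generated by $\xi_1,\dots,\xi_l$ and the uniform variables of the intervals $I\subset(0,l]$. Put $\kappa(t)=\lfloor nt\rfloor$ and enlarge $\mathcal F_t$ to $\mathcal H_{\kappa(t)}$.

At step $l$ append $\zeta^{\{l\}}$. Then, for each longer dyadic interval $I=(s,l]$ in order of length, replace the entries in $I$ by $\zeta^I$. Before and after this revision, the entries in $I$ are i.i.d. Gaussian and independent of $\mathcal H_s$, while the earlier entries are $\mathcal H_s$-measurable. So (4.1) holds with start $s$.

Each record consists of $O(\log n)$ pieces $\zeta^I$, and $O(\log n)$ revisions are pending at any step. If $\Delta^*$ is the largest of the coupling errors, then
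$$
D+(Z-\|Y_n-\mu\|)_+\le C(1+\Delta^*)\,n^{-1/2}\log n,\qquad Ee^{c\Delta^*}\le(2n)^{C+1}.
$$
For $W+\mu$ use its own increments and no revisions. Lemma 4.2 and Hölder's inequality put both prices within $O(n^{-1/2}\log^2n)$ of the same number $u_0$. $\square$

## A Appendix

**Proof of Theorem 2.2.** We construct a revision scheme from predictable rotations. The invariance of Gaussian noise under such rotations is classical, see Üstünel and Zakai (1995). The use of dyadic scales goes back to Komlós, Major and Tusnády.

The letter $C$ denotes absolute constants. Let $J$ be the smallest integer with $2^J\ge2+V/K^2$, so that $J\le C_V\log(1/K)$. Call a variable $W\ge0$ *logarithmic* if
$$
Q(W>Cy)\le Ce^{-y}\qquad\text{for all }y\ge J.
$$
A maximum of at most $2^{J+1}$ such variables with common constants is again logarithmic. A logarithmic $W$ satisfies $\|W\|_{L_2}\le CJ$. It also satisfies $Ee^{16KW}\le C_V$ if $K$ is below a small absolute constant $K_0$.

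### Step 1: Expansion of the likelihood

Put $S=\sum_iM_i$. For $|x|\le1/2$ we have
$$
|\log(1+x)-x+x^2/2|\le|x|^3,\qquad e^{cx}\le1+cx+C_cx^2,\qquad e^{cx^2}\le1+C_cx^2 .
$$
Independence and Doob's inequality for the submartingales $e^{\pm cS}$ and $\exp(c\sum_iM_i^2)$ therefore give
$$
Ee^{4\|Y\|}\le C_V. \tag{A.1}
$$
The same bound holds for $Y^0$. Consequently both prices in (a) are within $C_V$ of the price for the constant path $0$, and we may assume $K\le K_0$ in proving (a).

Let $\varepsilon_i$ be independent signs. Symmetrization, the contraction principle (Ledoux and Talagrand (1991), Theorem 4.12) and Doob's inequality yield
$$
\Big\|\sup_t\Big|\sum_iM_i(t)^2-v(t)\Big|\Big\|_{L_2}\le8K\Big\|\sup_t\Big|\sum_i\varepsilon_iM_i(t)\Big|\Big\|_{L_2}\le16K\sqrt V .
$$
The cubic remainder is at most $K\sum_iM_i(t)^2$. Hence
$$
\Big\|\sup_t|Y_t-S_t+v(t)/2|\Big\|_{L_2}\le C_VK. \tag{A.2}
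$$

In Steps 2 to 5 we divide $M_i$ and $S$ by $K$, and $v$ by $K^2$. Thus $|M_i|\le1$ and $v(1)\le2^J-2$.

### Step 2: Reduction to continuous martingales

Put $r_0=0$ and $r_{k+1}=1\wedge\inf\{t:v(t)\ge v(r_k)+1\}$. This gives at most $2^J$ intervals. For $t\in[r_k,r_{k+1})$ we have $E\exp(\pm(S_t-S_{r_k})/2)\le e^{1/4}$. By Doob's inequality the largest oscillation of $S$ on these half open intervals is logarithmic. Let $\Pi$ consist of the $r_k$ and the dates in $\mathbb T$. It suffices to approximate $S$ on $\Pi$.

Between neighbours $s<s'$ in $\Pi$ we interpolate each $M_i$ as in Bass (1983). A randomized conditional quantile transform writes $M_i(s')$ as a function of the individual's information at time $s$ and a standard normal variable independent of that information. An independent Brownian bridge makes this variable the endpoint of a Brownian motion. We reveal only this Brownian motion during $(s,s')$, and the remaining information at $s'$. The conditional expectations of $M_i(s')$ then form a continuous martingale.

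We may thus assume that the $M_i$ are independent continuous martingales bounded by one. At the dates in $\Pi$ their values are unchanged, and the filtration has been enlarged only by independent randomness. After time $1$ we continue $S$ as an independent Brownian motion.

Let $A_i=\langle M_i\rangle$, $A=\langle S\rangle$ and $v=EA$, regarded also as measures. Then $A-v=\sum_i(A_i-EA_i)$. For every stopping time $\tau\le 1$ we have $E[A_i(1)-A_i(\tau)\mid\mathcal F_\tau]\le1$. Writing $A_i(I)^p$ as $p!$ times an iterated integral and conditioning successively gives the energy inequality
$$
\sum_iEA_i(I)^p\le p!\,v(I),\qquad p=1,2,\dots, \tag{A.3}
$$
for all Borel sets $I$.

### Step 3: Gaussian innovations

Fix a small absolute constant $\epsilon\le1/10$, to be specified in Step 5. Put $m=8J/\epsilon^2$ and $N=\lceil v(1)/m\rceil\le2^J$. Divide time at the points $\sup\{t:v(t)\le km\}$, $k\ge1$, into right closed cells $I_1,I_2,\dots$ with $v(I_k)=m$. Let
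$$
U=U^++U^-,\qquad U^\pm=\sum_k\big(\pm(A(I_k)-m)-\epsilon m\big)_+ .
$$
By (A.3), $E\exp(\pm\lambda(A-v)(I))\le\exp(2\lambda^2v(I))$ for $0\le\lambda\le1/2$. Take $\lambda=\epsilon/4$ and sum over all unions $I$ of cells that meet $[0,1]$. This gives
$$
Ee^{\epsilon U^\pm/4}\le(1+e^{-J})^{2^J}\le e,
$$
so $U$ is logarithmic.

After each cell insert a pause in which only an independent Brownian motion is observed. Define a continuous martingale $\tilde S$ as follows. In the cell $I_k$ it follows the increments of $S$ until their bracket reaches $(1+\epsilon)m$, and then it stands still. In the following pause it accumulates the additional bracket $((1-\epsilon)m-A(I_k))_+$. The martingale $S-\tilde S$ has total bracket $U$. The exponential inequality for continuous martingales shows that $\sup|S-\tilde S|$ is logarithmic.

Write the bracket of $\tilde S$ at the end of pause $k$ as $m(k+\eta(k))$, and put $\eta(k)=0$ for $k\le0$. Then $|\eta(k)-\eta(k-1)|\le\epsilon$. For $j,k\ge0$ define the delayed clocks
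$$
T^j_k=2^jk+\eta\big(2^j(k-3)\big),
$$
and put $a^j_k=T^j_k-T^j_{k-1}$ for $k\ge1$.

Let $\varsigma_l$ be the first time at which $\langle\tilde S\rangle$ reaches $mT^0_l$, so that $\varsigma_0=0$. For $l\ge1$ it lies between the ends of the pauses $l-1$ and $l+1$, where pause $0$ ends at time $0$. It is a stopping time because $T^0_l$ is known earlier. Let $\mathcal H_l$ be the information at $\varsigma_l$. Then
$$
\eta(k)\ \text{ is }\mathcal H_{k+1}\text{-measurable}. \tag{A.4}
$$
In particular, the bracket $ma^0_l$ of $\tilde S$ over $[\varsigma_{l-1},\varsigma_l]$ is $\mathcal H_{l-1}$-measurable. Optional sampling of the exponential martingale shows that
$$
\zeta_l=\big(\tilde S(\varsigma_l)-\tilde S(\varsigma_{l-1})\big)\big/\sqrt{ma^0_l}
$$
is standard normal and independent of $\mathcal H_{l-1}$.

For $t\in\Pi$ put $\kappa(t)=(\lceil v(t)/m\rceil-2)_+$, and extend $\kappa$ as a right continuous step function. Then $\varsigma_{\kappa(t)}\le t\le\varsigma_{\kappa(t)+3}$ for $t\in\Pi$, which gives Definition 4.1(i). The bracket over $[\varsigma_l,\varsigma_{l+3}]$ is at most $4m$. Hence the largest oscillation of $\tilde S$ on these intervals, $l\le N$, is logarithmic. So is $\sqrt m\max_{l\le N}|\zeta_l|$.

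### Step 4: The revisions

We have $\tilde S(\varsigma_r)=\sqrt m\sum_{l\le r}\sqrt{a^0_l}\,\zeta_l$. The revisions even out the random weights in this sum while preserving its value. Define intermediate weights
$$
b^j_k=\begin{cases}T^{j+1}_{k/2}-T^j_{k-1},&k\text{ even},\\[2pt] T^j_k-T^{j+1}_{(k-1)/2},&k\text{ odd}.\end{cases}
$$
Then $b^j_1=a^j_1$. The sum $b^j_k+b^j_{k+1}$ equals $a^j_k+a^j_{k+1}$ for even $k$ and $a^{j+1}_{(k+1)/2}$ for odd $k$.

The *block* $(j,k)$ is the index set $(2^j(k-1),2^jk]$. Its *value* is $2^{-j/2}$ times the sum of the current entries of the record in the block. Appending $\zeta_l$ creates the block $(0,l)$ with weight $a^0_l$.

To *change the weights* of two adjacent blocks from $(a,b)$ to $(a',b')$, where $a+b=a'+b'$, we apply to their pair of values the plane rotation that takes $(\sqrt a,\sqrt b)$ to $(\sqrt{a'},\sqrt{b'})$. This is done by adding a constant to the entries of each block. It is an orthogonal map of the record, and it preserves $\sum\sqrt{\text{weight}}\cdot\text{value}$.

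For $0\le j<J$ and $k\ge1$ the revision $R=(j,k)$ changes the weights of the blocks $(j,k)$ and $(j,k+1)$ as follows.

| | old weights | new weights | $s(R)$ | $l(R)$ |
|---|---|---|---|---|
| $k$ even | $a^j_k,\ a^j_{k+1}$ | $b^j_k,\ b^j_{k+1}$ | $2^j(k-2)+1$ | $2^j(k+3)$ |
| $k$ odd | $b^j_k,\ b^j_{k+1}$ | both $\frac12a^{j+1}_{(k+1)/2}$ | $(2^j(k-3)+1)_+$ | $2^j(k+4)$ |

Within one step, even revisions come first. After an odd revision the two blocks are merged. This creates the block $(j+1,(k+1)/2)$ with weight $a^{j+1}_{(k+1)/2}$ and again preserves the weighted sum. The last column ensures that each block is first created, then meets its even revision (unless it is the first block of its level), and then meets its odd revision. For convenience we let the procedure continue beyond step $N$.

Put $\delta^j_i=\eta(2^ji)-\eta(2^j(i-1))$. From the definitions, the four weights of $R=(j,k)$ differ from $2^j$ by at most
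$$
\chi_R:=\sum_{i=k-6}^{k-2}|\delta^j_i|\le5\epsilon2^j. \tag{A.5}
$$
They are therefore positive, and the angle of the rotation is at most $C2^{-j}\chi_R$. The weights involve $\eta$ only up to the index $s(R)-1$. By (A.4) the rotation is $\mathcal H_{s(R)}$-measurable.

We now verify (4.1). Every record has the form $z=\sum_iO_i\zeta_i$, where the $O_i$ are the columns of a random orthogonal matrix. Let $e^j_k=\sum_ic^{j,k}_i\zeta_i$ be the value of the block $(j,k)$ when it is created. Then $c^{j+1,k}$ is a linear combination of $c^{j,2k-2},\dots,c^{j,2k+1}$, with index $0$ omitted. By induction,
$$
c^{j,k}_i=0\qquad\text{for }i\le2^j(k-2)+1 .
$$
An even revision $(j,k)$ acts on $e^j_k,e^j_{k+1}$. An odd one acts on linear combinations of $e^j_{k-1},\dots,e^j_{k+2}$. In both cases the two values involve no $\zeta_i$ with $i\le s(R)$. Thus the revision leaves the columns $O_i$ with $i\le s(R)$ unchanged, and it multiplies the others by an $\mathcal H_{s(R)}$-measurable matrix. It follows that $O_i$ is always $\mathcal H_{i-1}$-measurable.

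For a deterministic vector $x$, successive conditioning now gives
$$
E\Big[\exp\Big(\mathrm i\sum_{i>s}\langle x,O_i\rangle\zeta_i+\tfrac12\sum_{i>s}\langle x,O_i\rangle^2\Big)\,\Big|\,\mathcal H_s\Big]=1 .
$$
The second sum equals $|x|^2-\sum_{i\le s}\langle x,O_i\rangle^2$, which is $\mathcal H_s$-measurable. Given $\mathcal H_s$, the record is therefore Gaussian with mean $\sum_{i\le s}O_i\zeta_i$ and covariance $\mathrm{Id}-\sum_{i\le s}O_iO_i^{\top}$. For $s=s(R)$ the revision changes neither quantity. This proves (4.1).

### Step 5: The size of the pending revisions

For $R=(j,k)$ put
$$
w_R=2^{-j/2}\chi_R\Big(\sum_{i=(k-1)\vee1}^{k+2}(e^j_i)^2\Big)^{1/2},\qquad \Lambda=\max_{0\le r\le N}\sum_{R\text{ pending at }r}w_R .
$$
The bound on the angle gives $\|z^{R+}-z^{R-}\|\le Cw_R$. We claim that every record $z$ of length $l\le N$ satisfies
$$
|\Sigma_rz-m^{-1/2}\tilde S(\varsigma_r)|\le C\Lambda,\qquad r\le l. \tag{A.6}
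$$

At the end of step $r$ the current blocks partition $\{1,\dots,r\}$. None has level $J$, since $r\le2^J$. Each of them waits for a revision $R$ that is pending at $r$, and by (A.5) it satisfies
$$
|\sqrt{\text{weight}}-2^{j/2}|\cdot|\text{value}|\le w_R .
$$
The weighted sum of the values equals $m^{-1/2}\tilde S(\varsigma_r)$. This proves (A.6) for $z=z^r$. A later revision can alter $\Sigma_r$ only if it is pending at $r$. The revisions within step $r$ are pending at $r-1$. So (A.6) holds for all records.

It remains to show that $\sqrt m\Lambda$ is logarithmic. If $(j,k)$ is pending at $r$, then $-4<k-2^{-j}r<5$. Let $\mathcal I_r$ be the set of at most $21J$ pairs $(j,i)$ with $0\le j<J$, $i\ge1$ and $|i-2^{-j}r|\le10$. With $m_j=2^jm$, the Cauchy–Schwarz inequality gives
$$
\sqrt m\,\Lambda\le C\max_{r\le N}(\Theta_r+\Psi_r),\qquad \Theta_r=\sum_{\mathcal I_r}(e^j_i)^2,\qquad \Psi_r=\sum_{\mathcal I_r}\frac{(m\delta^j_i)^2}{m_j}.
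$$

*The variables $\Theta_r$ are logarithmic.* For fixed $j$ the vectors $c^{j,i}$ are orthonormal. All angles are $O(\epsilon)$, so
$$
c^{j+1,k}=2^{-1/2}(c^{j,2k-1}+c^{j,2k})+\sum_{i=(2k-2)\vee1}^{2k+1}O(\epsilon)\,c^{j,i}.
$$
Fix $\epsilon$ so small that
$$
\sum_k|\langle c,c^{j+1,k}\rangle|\le\tfrac34\sum_i|\langle c,c^{j,i}\rangle|\qquad\text{for every vector }c .
$$
Then $|\langle c^{j,i},c^{j',i'}\rangle|\le(3/4)^{|j-j'|}$. Hence $|\sum_{\mathcal I_r}x_{ji}c^{j,i}|^2\le C|x|^2$ holds pathwise for all deterministic $x$. The coefficients are predictable, so
$$
E\exp\Big(\sum_{\mathcal I_r}x_{ji}e^j_i\Big)\le e^{C|x|^2/2}.
$$
Integrating over $x\sim N(0,\mathrm{Id}/(2C))$ gives $Ee^{\Theta_r/(4C)}\le2^{21J/2}$, as required.

*The variables $\Psi_r$ are logarithmic.* Fix $y\ge J$. Each term of $\Psi_r$ is at most $m_j$, so the terms with $m_j\le y$ contribute at most $Cy$.

For the other terms let $I^j_i$ be the union of the cells whose indices lie in the block $(j,i)$. Then $|m\delta^j_i|\le|(A-v)(I^j_i)|+U$. The contribution of $U$ is at most $CU^2/y$, and $U$ is logarithmic. It is therefore enough to prove
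$$
Q(|\Xi|>C\sqrt y)\le e^{-y}\qquad\text{for }\ \Xi=\big(m_j^{-1/2}(A-v)(I^j_i)\big)_{(j,i)\in\mathcal I_r,\ m_j>y}. \tag{A.7}
$$

For a family $f=(f_\nu)_{\nu\le n}$ write $[f]_p=(\sum_\nu E|f_\nu|^p)^{1/p}$. Let $\alpha^{j,i}=(A_\nu(I^j_i))_\nu$. For a unit vector $x$ put $f=\sum x_{ji}m_j^{-1/2}\alpha^{j,i}$, so that $\langle x,\Xi\rangle=\sum_\nu(f_\nu-Ef_\nu)$. For integers $p\ge3$, (A.3) and the triangle inequality give
$$
[f]_p\le21(p!)^{1/p}\sum_{m_j>y}m_j^{1/p-1/2}\le C(p!)^{1/p}y^{1/p-1/2}.
$$
For $p=2$ we use Hölder's inequality. If $j\le j'$, then
$$
\sum_\nu E\alpha^{j,i}_\nu\alpha^{j',i'}_\nu\le[\alpha^{j,i}]_{3/2}\,[\alpha^{j',i'}]_3\le Cm_j^{2/3}m_{j'}^{1/3}=C\,2^{-(j'-j)/6}\sqrt{m_jm_{j'}}\,,
$$
and hence $[f]_2\le C$. The $f_\nu$ are independent, so for $\lambda=\sqrt y/(2C)$
$$
\log Ee^{\lambda\langle x,\Xi\rangle}\le\sum_{p\ge2}\frac{\lambda^p[f]_p^p}{p!}\le y\sum_{p\ge2}2^{-p}=\frac y2 .
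$$
Markov's inequality and a $\frac12$-net of the unit sphere with at most $5^{21J}$ points prove (A.7). Thus $\sqrt m\Lambda$ is logarithmic.

### Step 6: Conclusion

Return to the original scale and multiply the $\zeta_l$ and all records by $K\sqrt m$. We obtain a revision scheme with $h=K^2m$ and $Nh\le C_V$. As drift we take $\mu=-v/2$, with the original function $v$ of (2.1).

By (A.2), (A.6) and Steps 2, 3 and 5, the error $D$ is at most the remainder in (A.2) plus $K$ times a logarithmic variable. Hence $\|D\|_{L_2}\le C_VKJ$. By (A.6), $Z$ is at most the maximal modulus of a continuous martingale with bracket at most $2Nh$, plus $K$ times a logarithmic variable. Hence $Ee^{8Z}\le C_V$. Lemma 4.2, (A.1) and Hölder's inequality give
$$
|p_{\mathbb T}(Y)-u_0|\le C_VKJ .
$$

For $Y^0$ use the same $h$, $\kappa$ and $\mu$. Take $\mathcal H_l=\sigma(B(s):s\le lh)$, $\zeta_l=B(lh)-B((l-1)h)$, and no revisions. Since $0\le v(t)-h\kappa(t)\le3h$ for all $t$, this is a revision scheme with the same bounds for $D$ and $Z$. Thus $|p_{\mathbb T}(Y^0)-u_0|\le C_VKJ$ with the same number $u_0$, which proves (a).

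In case (b) we round a stopping time up to finer and finer finite grids. By right continuity and dominated convergence, the American price is the supremum of the prices $p_{\mathbb T}$ over finite $\mathbb T$ in both models. So (b) follows from (a).

In case (c) the oscillation bound of Step 2 holds on the closed intervals $[r_k,r_{k+1}]$, because $v$ is continuous. By (A.2) the largest oscillation of $Y$ on these intervals has $L_2$-norm at most $C_VKJ$. The same is true for $Y^0$. Let $\mathbb T$ contain the $r_k$ and have a sufficiently small mesh. Then (2.2), (2.4) and (A.1) give $E\Omega\le C_VKJ$ in Remark 2.3 for both models, and (c) follows from (a). $\square$
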